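\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ox}{\overline{x}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{A Short Convergence Proof for Heterogeneous Participants in Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized federated learning (DFL), workers alternate local stochastic gradient steps with averaging over a network. Liao et al. stated a convergence bound for DFL in terms of the local updating frequency and the network topology. We give a short proof of this bound, corrected where it is false. The proof measures the whole training run in one mean-square norm. The consensus analysis then reduces to a scalar inequality $D\le\rho(D+S)$, and there is no recursion to unroll. The printed bound follows, with smaller constants, for one local step per round. It also follows at every frequency for the simplified recursion used in the original proof. For the actual algorithm with many local steps, counterexamples show that the printed bound fails. Our corrected bound holds at every frequency, and allows frequencies and topologies to be chosen adaptively.
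\end{abstract}

\section{Introduction}\label{sec:intro}
Decentralized federated learning (DFL) lets edge devices train a shared model without a parameter server. Each device takes a few stochastic gradient steps on its own data and then averages its model with those of its neighbors. Devices differ in speed and in data, so a useful guarantee has to account for both the number of local steps and the connectivity of the network.

Liao et al. \cite{liao} base their method FedHP on such a guarantee. Their main theoretical result is the bound in their Remark 2, restated as Eq.~\eqref{eq:printed} below, from which they derive a linear speedup in the number of workers. Related bounds appear in \cite{lian,li,koloskova}. Each of these proofs combines a descent estimate with an estimate of the consensus distance, and most of the work lies in the latter. One either expands the iterates in products of weight matrices and estimates the resulting multiple sums, or derives and solves a recursion over blocks of local steps.

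This work can be avoided. The descent estimate needs only one number: the root mean square distance from a point where a gradient is sampled to the average model at the start of that round. The triangle inequality bounds this number in terms of itself. Our contributions are as follows:
\begin{itemize}
\item We prove a convergence bound (Theorem~\ref{thm:main}) from two short lemmas. The proof needs no matrix products, geometric sums, tuned Young inequality or induction over local steps. One added observation gives the order of the bounds in \cite{li,koloskova}.
\item We recover Eq.~\eqref{eq:printed}, on its whole range of learning rates, for one local step (Corollary~\ref{cor:one}). We also recover it at every frequency for the recursion used in the proof in \cite{liao} (Proposition~\ref{prop:source}). The linear speedup follows as well (Corollary~\ref{cor:rate}).
\item We show that the statements of \cite{liao} are false in general for the actual algorithm, so they cannot be proved as printed. Our bound has a larger heterogeneity term and a smaller range of learning rates, and we show that both changes are needed.
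\end{itemize}

Sec.~\ref{sec:prelim} fixes the model and the target statement. Sec.~\ref{sec:analysis} contains the whole proof. Sec.~\ref{sec:variants} treats two other update rules, and Sec.~\ref{sec:examples} gives the counterexamples. Sec.~\ref{sec:related} compares earlier proofs, and Sec.~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Network Model}
There are $N$ workers and $H$ communication rounds. The topology of round $h$ is described by a weight matrix $W^h=(w^h_{i,j})$, which may depend on the run. Worker $i$ performs $\tau_i^h\in\{1,\dots,\tau\}$ local steps in that round. These frequencies are determined by the history $\mathcal{F}^h$ before the round. We write $J=\mathbf{1}\mathbf{1}^{\top}/N$.

\subsection{Model Training Process}
Worker $i$ has a loss $f_i:\mathbb{R}^d\to\mathbb{R}$ with stochastic gradient $\nabla F_i$. The objective $f=\frac1N\sum_i f_i$ has a finite infimum $f^*$. All workers start from the same deterministic point. Given a learning rate $\eta>0$, put $\alpha=\eta\tau$. Round $h$ starts from $x_i^{h,0}=x_i^h$ and computes
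\begin{align}
x_i^{h,k+1}&=x_i^{h,k}-\frac{\alpha}{\tau_i^h}\nabla F_i(x_i^{h,k}),\quad 0\le k<\tau_i^h,\label{eq:local}\\
x_i^{h+1}&=\sum_{j}w^h_{i,j}\,y_j^h,\qquad y_j^h:=x_j^{h,\tau_j^h}.\label{eq:mix}
\end{align}
When all $\tau_i^h=\tau$, this is the training process of \cite[Sec.~II-B]{liao}. For unequal frequencies, Eq.~\eqref{eq:local} scales the learning rate as in \cite{mitra,horvath}. FedHP keeps the common rate $\eta$ instead, and Sec.~\ref{sec:common} covers that rule.

\subsection{Consensus Distance}
For an array of random vectors or scalars $z=(z_i^{h,k})$, define its average within round $h$ and its norm over the run:
\begin{equation}
\avg^h z=\frac1N\sum_{i=1}^N\frac1{\tau_i^h}\sum_{k<\tau_i^h}z_i^{h,k},
\end{equation}
\begin{equation}
\tn{z}^2=\frac1H\sum_{h=1}^H\E\avg^h\|z\|^2.
\end{equation}
This is the $L^2$ norm of $z$ at a random round, worker and local step, so it obeys the triangle inequality. An array that lacks an index is constant in that index. With $\ox^h=\frac1N\sum_i x_i^h$, set
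\begin{equation}
D=\tn{x_i^h-\ox^h},\qquad R=\tn{x_i^{h,k}-\ox^h}.
\end{equation}
Thus $D$ is the consensus distance at the start of a round, while $R$ also includes the movement within the round.

\subsection{Problem Formulation}
Let $\Delta=f(\ox^1)-f^*$. The quantity to be bounded is
\begin{equation}
G=\frac1H\sum_{h=1}^H\E\|\nabla f(\ox^h)\|^2.
\end{equation}
Let $L,\sigma,\zeta,\rho$ be the constants in the assumptions below, and put $\kappa=\eta^2L^2/(1-\rho)^2$. For $\eta\tau L\le1/4$ and $27\kappa<1$, the claim of \cite[Remark~2]{liao} is
\begin{equation}\label{eq:printed}
G\le\frac{1-3\kappa}{1-27\kappa}\Big(\frac{4\Delta}{\eta\tau H}+\frac{4L\eta\tau\sigma^2}{N}\Big)+\frac{8\kappa(\sigma^2+3\zeta^2)}{1-27\kappa}.
\end{equation}
We have made explicit three conventions that are used there without comment: the common starting point, independent sampling, and the expectation in $G$. We have also restored a missing square on $L$ in the condition $27\kappa<1$.

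\section{Convergence Analysis}\label{sec:analysis}
We use the four assumptions of \cite{liao}, allowing the weight matrix to vary.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Unbiased sampling]
Given $\mathcal{F}^h$, the workers sample independently. The error $\epsilon_i^{h,k}=\nabla F_i(x_i^{h,k})-\nabla f_i(x_i^{h,k})$ has mean zero given $\mathcal{F}^h$ and the earlier samples of worker $i$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
Under the same conditioning, $\|\epsilon_i^{h,k}\|^2$ has mean at most $\sigma^2$. Also, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for every $x$.
\end{assumption}

\begin{assumption}[Spectral gap]\label{as:gap}
Every $W^h$ is symmetric and doubly stochastic, with $\|W^h-J\|_2\le\rho<1$.
\end{assumption}

These assumptions are in force throughout. They imply that, given $\mathcal{F}^h$, the errors of round $h$ are centered and pairwise orthogonal. All norms below are finite, since the gradients grow at most linearly and the number of steps is bounded. Define
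\begin{equation}
\hs^2=\frac1{HN}\sum_{h,i}\E\frac{\sigma^2}{\tau_i^h}.
\end{equation}
Then $\hs\le\sigma$, and $\hs^2=\sigma^2/\tau$ when all $\tau_i^h=\tau$.

\begin{lemma}\label{lem:descent}
If $\alpha L\le1/2$, then
\begin{equation}
G\le\frac{2\Delta}{\alpha H}+\frac{2L\alpha\hs^2}{N}+L^2R^2.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $h$, and let $g=\nabla f(\ox^h)$, $v=\avg^h\nabla f_i(x_i^{h,k})$ and $n=\avg^h\epsilon$. Aggregation preserves the mean, so
\begin{equation}\label{eq:mean}
\ox^{h+1}=\ox^h-\alpha(v+n).
\end{equation}
Smoothness, $\|v+n\|^2\le2\|v\|^2+2\|n\|^2$ and $\alpha L\le1/2$ give
\begin{align}
f(\ox^{h+1})-f(\ox^h)\le{}&\frac\alpha2\big(\|v\|^2-2\langle g,v\rangle\big)\notag\\
&-\alpha\langle g,n\rangle+L\alpha^2\|n\|^2.\label{eq:descent}
\end{align}
The bracket equals $\|v-g\|^2-\|g\|^2$, and Jensen's inequality gives $\|v-g\|^2\le L^2\avg^h\|x_i^{h,k}-\ox^h\|^2$. The errors are centered and orthogonal, so $\E\langle g,n\rangle=0$ and $\E\|n\|^2\le N^{-2}\sum_i\E(\sigma^2/\tau_i^h)$. Take expectations, sum over $h$, and divide by $\alpha H/2$.
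\end{IEEEproof}

\begin{lemma}\label{lem:consensus}
For every $\alpha>0$,
\begin{equation}\label{eq:consensus}
(1-\rho)R\le\alpha\big(LR+\sqrt{G+\zeta^2}+\hs\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $B=\tn{\nabla f_i(x_i^{h,k})}$ and $S=\alpha(B+\hs)$. For $0\le j\le\tau_i^h$,
\begin{equation}\label{eq:move}
x_i^h-x_i^{h,j}=\frac{\alpha}{\tau_i^h}\sum_{l<j}\nabla f_i(x_i^{h,l})+\frac{\alpha}{\tau_i^h}\sum_{l<j}\epsilon_i^{h,l}.
\end{equation}
By Cauchy--Schwarz, the first term has squared length at most $(\alpha^2/\tau_i^h)\sum_{l<\tau_i^h}\|\nabla f_i(x_i^{h,l})\|^2$. By orthogonality, the second has conditional mean square at most $\alpha^2\sigma^2/\tau_i^h$. So for both $j=k$ and $j=\tau_i^h$, the two terms have norms at most $\alpha B$ and $\alpha\hs$. Hence
\begin{equation}\label{eq:triangle}
R\le D+S,\qquad\tn{y_i^h-\ox^h}\le D+S.
\end{equation}

Aggregation sends the matrix with columns $y_i^h-\ox^h$ to the matrix with columns $x_i^{h+1}-\ox^{h+1}$, through multiplication by $W^h-J$. This multiplies the Frobenius norm by at most $\rho$. Round $1$ contributes nothing to $D$, so
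\begin{equation}\label{eq:key}
D\le\rho(D+S).
\end{equation}
Therefore $(1-\rho)R\le(1-\rho)(D+S)\le S$. Finally, Assumptions~\ref{as:smooth} and~\ref{as:var} give
\begin{equation}\label{eq:B}
B\le LR+\tn{\nabla f_i(\ox^h)}\le LR+\sqrt{G+\zeta^2},
\end{equation}
which proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
If $a:=\eta\tau L/(1-\rho)\le1/4$, then
\begin{equation}\label{eq:main}
G\le\frac{3\Delta}{\eta\tau H}+\frac{3L\eta\tau\hs^2}{N}+\frac{6L^2\eta^2\tau^2(\hs^2+\zeta^2)}{(1-\rho)^2}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:consensus} gives $LR\le\frac43a(\sqrt{G+\zeta^2}+\hs)$, so
\begin{equation}\label{eq:R}
L^2R^2\le4a^2(G+\zeta^2+\hs^2).
\end{equation}
Insert this in Lemma~\ref{lem:descent}, move $4a^2G\le G/4$ to the left, and multiply by $4/3$.
\end{IEEEproof}

\begin{corollary}\label{cor:one}
For $\tau=1$, Eq.~\eqref{eq:printed} holds whenever $27\kappa<1$.
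\end{corollary}

\begin{IEEEproof}
Here $a^2=\kappa<1/16$ and $\hs=\sigma$. Each term of Eq.~\eqref{eq:main} is at most the matching term of Eq.~\eqref{eq:printed}.
\end{IEEEproof}

\begin{corollary}\label{cor:rate}
Choose the learning rate by
\begin{equation}\label{eq:lr}
\frac1{\eta\tau}=\frac{6L}{1-\rho}+\sigma\sqrt{H/N}+\zeta^{2/3}H^{1/3}.
\end{equation}
Then
\begin{align}
G\le{}&\frac{3(\Delta+L)\sigma}{\sqrt{NH}}+\Big(3\Delta+\frac{6L^2}{(1-\rho)^2}\Big)\Big(\frac\zeta H\Big)^{2/3}\notag\\
&+\frac{18L\Delta}{(1-\rho)H}+\frac{6L^2N}{(1-\rho)^2H}.\label{eq:rate}
\end{align}
\end{corollary}

\begin{IEEEproof}
We have $a\le1/6$. Substitute Eq.~\eqref{eq:lr} in the first term of Eq.~\eqref{eq:main}. In the others, use $\hs\le\sigma$, $\alpha\sigma\le\sqrt{N/H}$ and $\alpha\zeta\le(\zeta/H)^{1/3}$.
\end{IEEEproof}

The leading term is the $\mathcal{O}(1/\sqrt{NH})$ speedup claimed in \cite[Corollary~1]{liao}. That corollary uses
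\begin{equation}\label{eq:theirlr}
\frac1\eta=\frac{6L}{1-\rho}+\sigma\tau\sqrt{H/N}+\zeta^{2/3}H^{1/3},
\end{equation}
which agrees with Eq.~\eqref{eq:lr} at $\tau=1$. This choice also gives the speedup for every $\tau$ when $\sigma>0$. Indeed, it still has $\alpha\sigma\le\sqrt{N/H}$. So as $H\to\infty$ with the other parameters fixed, Theorem~\ref{thm:main} applies and gives $G\le3(\Delta+L)\sigma/\sqrt{NH}+\mathcal{O}(H^{-2/3})$.

\begin{remark}\label{rem:sharp}
The factor $\hs^2+\zeta^2$ in Eq.~\eqref{eq:main} can be improved to $(1-\rho)\hs^2+\zeta^2$. The last term of Eq.~\eqref{eq:move} is centered given $\mathcal{F}^h$, and hence orthogonal to $x_i^h-\ox^h$. So Eqs.~\eqref{eq:triangle} and~\eqref{eq:key} hold with $D+S$ replaced by $U=\sqrt{D^2+\alpha^2\hs^2}+\alpha B$. From $D\le\rho U$ we get
\[
\big((1-\rho)U-\alpha B\big)\big((1+\rho)U-\alpha B\big)\le\alpha^2\hs^2.
\]
If $V=U-\alpha B/(1-\rho)$ is positive, the left side is at least $(1-\rho)V^2$. In either case $(1-\rho)R\le\alpha(B+\sqrt{1-\rho}\,\hs)$, and the rest of the proof is unchanged.
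\end{remark}

\section{Algorithm Variants}\label{sec:variants}
\subsection{The Recursion in the Original Proof}
The proof in \cite{liao} evaluates only one gradient per worker and round. Its Lemma 1 moves the mean with step $\eta\tau$, whereas its Lemma 2 moves the deviations from the mean with step $\eta$. Let $X^h$ and $\nabla F(X^h)$ have columns $x_i^h$ and $\nabla F_i(x_i^h)$. These two rules are
\begin{equation}\label{eq:source}
\begin{aligned}
\ox^{h+1}&=\ox^h-\frac{\eta\tau}{N}\sum_i\nabla F_i(x_i^h),\\
X^{h+1}(I-J)&=\big(X^hW^h-\eta\nabla F(X^h)\big)(I-J).
\end{aligned}
\end{equation}
For $\tau>1$ they do not describe $\tau$ local steps. They do define a process, and that process satisfies the printed bound.

\begin{proposition}\label{prop:source}
For the process in Eq.~\eqref{eq:source} and every $\tau$, Eq.~\eqref{eq:printed} holds whenever $\eta\tau L\le1/4$ and $27\kappa<1$.
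\end{proposition}

\begin{IEEEproof}
Define the norm with one sample per worker and round, so that $R=D$ and $\hs=\sigma$. Lemma~\ref{lem:descent} uses the update only through Eq.~\eqref{eq:mean}, which holds with $\alpha=\eta\tau$. The second rule gives $D\le\rho D+\eta(B+\sigma)$. Together with Eq.~\eqref{eq:B}, this yields Eq.~\eqref{eq:R} with $\kappa$ in place of $a^2$. As before,
\[
G\le\frac{3\Delta}{\eta\tau H}+\frac{3L\eta\tau\sigma^2}{N}+6\kappa(\sigma^2+\zeta^2),
\]
which implies Eq.~\eqref{eq:printed}.
\end{IEEEproof}

\subsection{Unequal Frequencies with a Common Learning Rate}\label{sec:common}
FedHP uses $\eta$ in place of $\alpha/\tau_i^h$ in Eq.~\eqref{eq:local}, which gives fast workers more weight. Let $p_i^h=\tau_i^h/\tau$ and $p^h=\frac1N\sum_ip_i^h$.

\begin{proposition}\label{prop:common}
Suppose every worker uses the rate $\eta$, and that $p^h\ge\theta>0$ and $\frac1N\sum_i(p_i^h/p^h-1)^2\le\chi^2$ in every round. If $a\le\sqrt\theta/4$, then
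\[
G\le\frac4\theta\Big(\frac{\Delta}{\eta\tau H}+\frac{L\eta\sigma^2}{N}+4a^2\Big(\frac{\sigma^2}{\tau}+\zeta^2\Big)+\chi^2\zeta^2\Big).
\]
\end{proposition}

\begin{IEEEproof}
Since $\eta\le\alpha/\tau_i^h$ and $\eta^2\tau_i^h\le\alpha^2/\tau$, the proof of Lemma~\ref{lem:consensus} applies with $\sigma^2/\tau$ in place of $\hs^2$. Hence so does Eq.~\eqref{eq:R}.

Eqs.~\eqref{eq:mean} and~\eqref{eq:descent} hold with $v=\avg^h(p_i^h\nabla f_i(x_i^{h,k}))$ and $n=\avg^h(p_i^h\epsilon)$, where $\E\|n\|^2\le\sigma^2/(N\tau)$. Write $p=p^h\le1$. The bracket in Eq.~\eqref{eq:descent} is at most $\|v-pg\|^2/p-p\|g\|^2$, and
\begin{align*}
v-pg={}&\avg^h\big[p_i^h(\nabla f_i(x_i^{h,k})-\nabla f_i(\ox^h))\big]\\
&+\avg^h\big[(p_i^h-p)(\nabla f_i(\ox^h)-g)\big].
\end{align*}
By Cauchy--Schwarz, these two terms have squared lengths at most $pL^2\avg^h\|x_i^{h,k}-\ox^h\|^2$ and $p^2\chi^2\zeta^2$. Summing over $h$ gives
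\[
\theta G\le\frac{2\Delta}{\alpha H}+\frac{2L\eta\sigma^2}{N}+2L^2R^2+2\chi^2\zeta^2.
\]
Now insert Eq.~\eqref{eq:R} and use $8a^2\le\theta/2$.
\end{IEEEproof}

\section{Counterexamples and Evaluation}\label{sec:examples}
The examples below explain why our statements differ from those in \cite{liao}. None is needed for the proofs above.

\subsection{Effect of Statistical Heterogeneity}\label{sec:ex1}
Take $N=2$, $d=1$, $W^h=J$, exact gradients, $\tau_i^h=\tau$ and $\alpha\le1/4$. Let $\psi'(x)=\max\{-1,\min\{1,x\}\}$, and put
\[
f_1(x)=\psi(x)-x,\qquad f_2(x)=x.
\]
Then $f=\psi/2$, $L=1$, $\zeta=3/2$ and $\sigma=\rho=0$. From a common point $x\in[-1,1]$, worker 1 reaches $x+b(1-x)$, where $b=1-(1-\eta)^\tau$, and worker 2 reaches $x-\alpha$. The Bonferroni inequalities give
\[
\frac\alpha2\le b\le\alpha-\binom\tau2\eta^2+\binom\tau3\eta^3\le\alpha\Big(1-\frac{11}{24}(\tau-1)\eta\Big).
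\]
So $x=1-\alpha/b$ lies in $[-1,0]$, is fixed by every round, and satisfies $|x|\ge\frac{11}{24}(\tau-1)\eta$. Starting there, we have for all $H$
\[
G=x^2/4\ge(\tau-1)^2\eta^2/20.
\]
As $H\to\infty$, the right side of Eq.~\eqref{eq:printed} tends to $54\eta^2/(1-27\eta^2)$. Thus Eq.~\eqref{eq:printed} fails for every $\tau\ge35$ and every admissible $\eta$. The factor $\tau^2$ that multiplies $\zeta^2$ in Eq.~\eqref{eq:main} has the right order. We do not determine the smallest $\tau$ at which the printed constants fail for identical frequencies.

\subsection{Effect of System Heterogeneity}\label{sec:ex2}
Keep these losses, but take $\tau_1^h=1$, $\tau_2^h=2$ and a common rate $\eta$. From $x=-1$ the workers move by $2\eta$ and $-2\eta$, so $G=1/4$ for all $H$. This contradicts Eq.~\eqref{eq:printed} for $\eta\le1/20$ and large $H$. Hence Proposition~\ref{prop:common} needs a term that does not vanish with $\eta$.

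\subsection{Effect of Network Topology}\label{sec:ex3}
Suppose $5(1-\rho)\le\alpha L\le1/4$ and $\tau_i^h=\tau$. For fixed $\alpha$ and large $\tau$, such parameters meet the conditions of Eq.~\eqref{eq:printed}. Take $N=2$, $W^h=\rho I+(1-\rho)J$, exact gradients, $0<\zeta\le1$, and
\[
f_{1,2}(u,w)=\cos u+\cos w+\phi(u,w)\mp\zeta u.
\]
Here $\phi$ is a fixed smooth function with $1$-Lipschitz gradient, supported in $Q=(-1,1)\times(\pi-1,\pi+1)$, with $\nabla\phi(0,\pi)\ne0$. Thus $L=2$, $\alpha\le1/8$ and $\rho(1+\alpha/2)\ge1$.

Start at $(0,w_0)$ with $0<w_0<1$, and first omit $\phi$. The workers are then always at $(\pm u,w)$. A local step maps $u$ to $u+\eta(\sin u+\zeta)$ and $w$ to $w+\eta\sin w$, and aggregation multiplies $u$ by $\rho$. In particular $w\to\pi$.

A round that starts at $u\in[0,1]$ stays in $[0,5/4]$, where $\sin u\ge u/2$. It therefore ends at or above $\rho((1+\alpha/2)u+\alpha\zeta)\ge u+\rho\alpha\zeta$. So $u\ge1$ after a number of rounds that does not depend on $w_0$. All the maps are increasing, so $u\ge1$ from then on.

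Choose $w_0$ so small that $w\le1$ until that time. Then neither worker enters $Q$, and restoring $\phi$ leaves the run unchanged. But $\ox^h\to(0,\pi)$, so $G\to\|\nabla\phi(0,\pi)\|^2$, however small $\zeta$ is. Thus the condition $a\le1/4$ in Theorem~\ref{thm:main} cannot be relaxed to $a\le5$, even with larger constants in the bound.

\subsection{Effect of Gradient Noise}\label{sec:ex4}
With the rate in Eq.~\eqref{eq:theirlr}, the claim of \cite[Corollary~1]{liao} is
\[
G\le\frac{\sigma}{\sqrt{NH}}+\frac{(\zeta/H)^{2/3}}{(1-\rho)^2}+\frac{1}{H\tau^2(1-\rho)^2}.
\]
Take $\tau=1$, $N=H\ge3$, $W^h=(I+J)/2$ and $x_i^1=0$. Let $f_i'(x)=(3x+|x|)/4$, and let the errors be independent uniform signs. Then $L=\sigma=1$, $\zeta=0$, $\rho=1/2$ and $\eta=1/13$, so the claim is $G\le5/H$.

For $h\ge2$, the latest error of worker $i$ enters $x_i^h$ with a coefficient of size at least $\eta/2$. It is independent of the other terms, so $\E|x_i^h|\ge\eta/2$. Hence $m_h=\E\ox^h$ satisfies $m_2=0$ and
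\[
m_{h+1}\le(1-3\eta/4)m_h-\eta^2/8\qquad(h\ge2).
\]
So $m_h\le-\eta^2/8$ for $h\ge3$. Since $|f'(x)|\ge|x|/2$, we get $G\ge(1-2/H)\eta^4/256$. The claim therefore fails even up to a constant factor, and the factor $N$ in the last term of Eq.~\eqref{eq:rate} cannot be dropped.

\section{Related Work}\label{sec:related}
Lian et al. \cite{lian} proved the linear speedup of decentralized SGD by expanding the consensus error in powers of the weight matrix, and \cite{liao} follows that route. The closest results with local steps are those of Li et al. \cite{li} and Koloskova et al. \cite{koloskova}. The former express their bound through three sums of norms of matrix products, which they then estimate separately. The latter derive a consensus recursion over blocks of steps and solve it with a further lemma, a method that is still in use \cite{zhou}. Eqs.~\eqref{eq:triangle} and~\eqref{eq:key} replace these steps. For identical frequencies, Remark~\ref{rem:sharp} has the order of their bounds, so we claim no new rate. The framework of \cite{koloskova} also covers convex losses and networks that mix only in expectation, which we do not treat.

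For one local step, the shortest argument we know uses a recursion for the squared consensus distance, with a Young parameter tuned to the spectral gap \cite{kong,lebars}. Lemma~\ref{lem:consensus} needs neither the recursion nor the parameter, and covers unequal numbers of local steps in the same lines. Takezawa et al. \cite{takezawa} sharpen the noise term for one local step by using the full spectrum of the weight matrix. We do not recover that refinement.

Several of our ingredients are known. Lemma~\ref{lem:descent} is the usual descent estimate over a round, with drift measured from the start of the round as in \cite{scaffold,fednova}. Closing a loop of inequalities between norms of whole sequences is the small-gain method, which Nedi\'c et al. \cite{nedic} applied to gradient tracking. What we add is the choice of a single norm over samples, rounds, workers and local steps, and the resulting proof of Lemma~\ref{lem:consensus}.

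The counterexamples also rest on known effects. Sec.~\ref{sec:ex1} uses client drift \cite{scaffold,mitra}, Sec.~\ref{sec:ex2} uses objective inconsistency \cite{fednova}, and Sec.~\ref{sec:ex4} uses iterate bias \cite{glasgow}. In Sec.~\ref{sec:ex3} the workers settle in different basins, a possibility noted for disconnected networks in \cite{takezawa}.

\section{Conclusion}\label{sec:conclusion}
Measured in one norm over the whole run, the consensus distance of DFL obeys a single scalar inequality. Together with a standard descent estimate, this proves the bound of Liao et al. for one local step and for the recursion in their proof. For the actual algorithm, where the printed bound is false in general, the same argument gives a corrected bound. The linear speedup holds when the frequencies are equal or the learning rates are scaled to them.

\begin{thebibliography}{99}
\bibitem{liao} Y. Liao, Y. Xu, H. Xu, L. Wang, and C. Qian, ``Adaptive configuration for heterogeneous participants in decentralized federated learning,'' arXiv:2212.02136, 2022.
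\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{NeurIPS}, 2017.
\bibitem{li} X. Li, W. Yang, S. Wang, and Z. Zhang, ``Communication-efficient local decentralized SGD methods,'' arXiv:1910.09126, 2019.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020.
\bibitem{mitra} A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani, ``Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients,'' arXiv:2102.07053, 2021.
\bibitem{horvath} S. Horv\'ath, M. Sanjabi, L. Xiao, P. Richt\'arik, and M. Rabbat, ``FedShuffle: Recipes for better use of local work in federated learning,'' arXiv:2204.13169, 2022.
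\bibitem{zhou} Y. Zhou and S. Pu, ``Accelerating decentralized optimization via overlapping local steps,'' arXiv:2601.01493, 2026.
\bibitem{kong} L. Kong, T. Lin, A. Koloskova, M. Jaggi, and S. U. Stich, ``Consensus control for decentralized deep learning,'' in \emph{ICML}, 2021.
\bibitem{lebars} B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, and A.-M. Kermarrec, ``Refined convergence and topology learning for decentralized SGD with heterogeneous data,'' arXiv:2204.04452, 2022.
\bibitem{takezawa} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' in \emph{ICML}, 2026, arXiv:2606.09154.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{ICML}, 2020.
\bibitem{fednova} J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{NeurIPS}, 2020.
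\bibitem{nedic} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.
\bibitem{glasgow} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' arXiv:2111.03741, 2021.
\end{thebibliography}
\end{document}
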